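\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\CNN}{CNN}
\DeclareMathOperator{\HNN}{HNN}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}

\title{\LARGE \bf Delays as activation functions: a short proof that\\
convolutional Neural Networks are 2-D Lur'e systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
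Gramlich, Pauli, Scherer, Allg\"ower and Ebenbauer showed that every fully convolutional Neural Network (CNN) is a well-posed 2-D Lur'e system. This paper gives a proof of that theorem in a few lines. The two unit delays of an image are treated like activation functions, so that a CNN becomes a feedforward network with three kinds of activation. Sorting its equations by kind yields the Lur'e system, and no state space matrices have to be found or verified. The same view gives a direct proof of the accompanying Lipschitz bound for CNNs with fully connected layers.
\end{abstract}

\section{Introduction}

Most architectures in Deep Learning alternate affine mappings with a scalar activation function. In control theory, such an interconnection is called a Lur'e system, and this connection makes robust control available for the analysis of Neural Networks. A prominent application is the estimation of Lipschitz constants by linear matrix inequalities (LMIs) \cite{fazlyab,paulitraining}. For CNNs, however, these LMIs grow with the number of pixels if the convolutions are written as Toeplitz matrices.

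Gramlich et al.\ \cite{gramlich} removed this dependence with the 2-D state space model of Roesser \cite{roesser}. Their main theorem states that a CNN is a well-posed affine 2-D Lur'e system \cite[Theorem~1]{gramlich}. Its principal application is an LMI bound on the Lipschitz constant of a CNN followed by fully connected layers \cite[Theorem~6]{gramlich}. The representation has since been used for the analysis \cite{pauligeneral} and design \cite{lipkernel} of more general networks.

The proofs of the main theorem that we know have two stages. The first realizes a single layer, for which there are three arguments. The one in \cite[Lemma~1]{gramlich} uses the existence of linear fractional representations, the $z$-transform, the identity theorem and a truncation argument. The one in \cite[Example~1]{gramlich} is elementary. It takes two overlapping windows of past inputs as states and constructs selection matrices that update them. Finally, Pauli, Gramlich and Allg\"ower \cite[Theorem~1]{paulistate} give explicit matrices of smaller size and verify them by computing two resolvents and the transfer function. The second stage assembles the layer realizations into block matrices and checks that the interconnection is well-posed.

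The present paper does without both stages. We count the two unit delays among the activation functions, and observe that the equations defining the CNN then already form a Lur'e system, up to their order. Correctness and well-posedness hold because the equations have not been changed. Horner's rule adds the state dimensions of \cite{paulistate}.

The ideas behind this argument are classical. Taking the outputs of delays as states is the usual way to read a state space model off a circuit; see \cite{kung,varoufakis} for linear 2-D filters. Collecting selected blocks of a diagram in one feedback operator is standard in robust control \cite{zhou}, and these blocks may be shifts \cite{lu,ball}, as in the diagram of a single layer in \cite[Figure~1]{gramlich}. Feedforward networks are written as triangular, hence well-posed, implicit equations in \cite{elghaoui,revay}, and shifts appear as layers of their own in \cite{wu}. Our contribution is to apply these ideas to the delays and activations of the whole network at once, so that no realization result for the layers is needed.

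Section~\ref{sec:2} contains the complete proof of the main theorem. Sections~\ref{sec:3} and~\ref{sec:4} prove the Lipschitz bound from the same description. There, the mechanism is still that of \cite{gramlich,fazlyab}, and the gain is that one summation replaces the chain of dissipativity theorems. Section~\ref{sec:5} gives examples. None of the proofs relies on a cited result.

\section{Fully convolutional Neural Networks as 2-D Lur'e systems}
\label{sec:2}

Let $\bbN=\{0,1,\ldots\}$. A signal with $c$ channels is any function $v:\bbN^2\to\bbR^c$, and $\ell_2$ denotes the square summable signals. We write $i=(i_1,i_2)$ for a pixel, $e_1=(1,0)$ and $e_2=(0,1)$ for the unit steps, and $\col$ for stacking. Matrices, affine maps and the activation function $\sigma:\bbR\to\bbR$ act on signals pixel by pixel, the last on each channel. The \emph{unit delays} $S_1,S_2$ are given by
\begin{align}
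(S_kv)(i)=\begin{cases} v(i-e_k) & i_k\geq 1,\\ 0 & i_k=0.\end{cases}
\label{eq:delay}
\end{align}
Thus $(S_1^{j_1}S_2^{j_2}v)(i)=v(i_1-j_1,i_2-j_2)$, with zero padding outside $\bbN^2$. In this notation, the networks of \cite{gramlich} read as follows.

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black,title=Convolutional layers and networks]
For $k=1,\ldots,l$, the layer with kernel $K_k(j_1,j_2)\in\bbR^{c_k\times c_{k-1}}$ and bias $b_k\in\bbR^{c_k}$ is
\begin{align}
\calC_k(v)=b_k+\sum_{j_1,j_2=0}^{r}K_k(j_1,j_2)\,S_1^{j_1}S_2^{j_2}v.
\label{eq:layer}
\end{align}
The fully convolutional Neural Network with these layers is
\begin{align}
\CNN=\calC_l\circ\sigma\circ\calC_{l-1}\circ\cdots\circ\sigma\circ\calC_1.
\label{eq:cnn}
\end{align}
\end{tcolorbox}

We consider the two questions treated in \cite{gramlich}.

\begin{problem}\label{prob:1}
Write \eqref{eq:cnn} as a 2-D system in state space.
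\end{problem}

\begin{problem}\label{prob:2}
Certify a Lipschitz bound for \eqref{eq:cnn} on $\ell_2$, and for the networks obtained by appending fully connected layers.
\end{problem}

The target of Problem~\ref{prob:1} is the system class of \cite[Definition~2]{gramlich}. We collect its sixteen matrix blocks in $M$ and its four affine terms in $f$.

\begin{definition}[Affine 2-D Lur'e system]\label{def:lure}
A real vector $f$ and a real matrix $M$ define the system
\begin{align}
\begin{pmatrix}x_1(i+e_1)\\ x_2(i+e_2)\\ z(i)\\ y(i)\end{pmatrix}
=f+M\begin{pmatrix}x_1(i)\\ x_2(i)\\ w(i)\\ u(i)\end{pmatrix},
\qquad w(i)=\sigma(z(i)),\qquad i\in\bbN^2,
\label{eq:lure}
\end{align}
with boundary values $x_1(0,\cdot)=0$ and $x_2(\cdot,0)=0$. Blocks of dimension zero are allowed. The system is \emph{well-posed} if it has exactly one solution $(x_1,x_2,z,w,y)$ for every signal $u$. It then \emph{realizes} the mapping $u\mapsto y$.
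\end{definition}

These are the usual boundary values of a Roesser model, as in \cite{paulistate}. Well-posedness in \cite{gramlich} asks only for the existence of a solution.

By \eqref{eq:delay}, the equation $x_k=S_kx_k^+$ says exactly that $x_k(i+e_k)=x_k^+(i)$ for all $i$ and that $x_k(i)=0$ for $i_k=0$. Therefore, \eqref{eq:lure} together with its boundary values is equivalent to
\begin{align}
\col(x_1^+,x_2^+,z,y)=f+M\col(x_1,x_2,w,u),\qquad
x_1=S_1x_1^+,\quad x_2=S_2x_2^+,\quad w=\sigma(z).
\label{eq:loop}
\end{align}
In this form, $S_1$, $S_2$ and $\sigma$ play the same role, which is all we need.

\begin{theorem}[CNNs are 2-D Lur'e systems, {\cite[Theorem~1]{gramlich}}]\label{thm:main}
For all kernels, all biases and every function $\sigma:\bbR\to\bbR$, the network \eqref{eq:cnn} is realized by a well-posed affine 2-D Lur'e system. The same holds for $\sigma\circ\CNN$.
\end{theorem}

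\begin{proof}
Evaluate the network as written in \eqref{eq:layer} and \eqref{eq:cnn}, applying $S_1$, $S_2$ and $\sigma$ one at a time. Let $\Delta_t\in\{S_1,S_2,\sigma\}$ be the $t$-th operator applied, $p_t$ its argument and $q_t$ its result. Every other operation is a sum of signals, a product with a constant matrix or the addition of a constant vector. Hence
\begin{align}
p_t=a_t(u,q_1,\ldots,q_{t-1}),\quad q_t=\Delta_t(p_t)\quad(t=1,\ldots,T),
\qquad y=a(u,q_1,\ldots,q_T),
\label{eq:list}
\end{align}
where $a_1,\ldots,a_T,a$ are affine maps between Euclidean spaces that depend neither on the input signal nor on the pixel. For every $u$, these equations determine $p_1,q_1,\ldots,p_T,q_T,y$ one after another. So they have exactly one solution, and its component $y$ is the output of the network.

Stack the pairs $(p_t,q_t)$ with $\Delta_t=S_1$ into $(x_1^+,x_1)$, those with $\Delta_t=S_2$ into $(x_2^+,x_2)$, and those with $\Delta_t=\sigma$ into $(z,w)$. Since all three operators act on each channel separately, this turns \eqref{eq:list} into \eqref{eq:loop}, where $f$ and $M$ collect the coefficients of $a_1,\ldots,a_T,a$.
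\end{proof}

This solves Problem~\ref{prob:1}. The proof spends one state on each delayed channel and applies to every evaluation of the form \eqref{eq:list}. An economical evaluation therefore gives a small realization.

\begin{example}[Horner's rule]\label{ex:horner}
In layer $k$, compute $S_2v,\ldots,S_2^rv$ with $r$ applications of $S_2$, and set $h_j=\sum_{j_2=0}^rK_k(j,j_2)S_2^{j_2}v$. Then
\begin{align*}
\calC_k(v)=b_k+h_0+S_1\bigl(h_1+S_1(h_2+\cdots+S_1h_r)\bigr)
\end{align*}
takes $r$ applications of $S_1$. The layer thus contributes $rc_k$ components to $x_1$ and $rc_{k-1}$ components to $x_2$. Up to the order of the states, this is the realization of \cite[Theorem~1]{paulistate}, whose scalar case goes back to \cite{varoufakis}.
\end{example}

\begin{remark}
Skip connections, rectangular kernels and dilated kernels also lead to \eqref{eq:list}, so the proof covers them unchanged. For signals on $\bbN^n$, one sorts the equations into $n+1$ groups instead of three.
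\end{remark}

\section{Dissipativity from quadratic constraints on the delays}
\label{sec:3}

Problem~\ref{prob:2} concerns the differences $\tilde u=u-u'$ and $\tilde y=\calG(u)-\calG(u')$ for a mapping $\calG$ between signals. The following definition describes the error dynamics used in \cite{gramlich}.

\begin{definition}[Incremental realization]
A matrix $M$ is an \emph{incremental realization} of $\calG$ if, for any two inputs $u,u'$, there are signals $\tilde x_k,\tilde x_k^+,\tilde z,\tilde w,z'$ with
\begin{align}
\col(\tilde x_1^+,\tilde x_2^+,\tilde z,\tilde y)=M\col(\tilde x_1,\tilde x_2,\tilde w,\tilde u),\qquad
\tilde x_k=S_k\tilde x_k^+\quad(k=1,2),\qquad \tilde w=\sigma(z'+\tilde z)-\sigma(z').
\label{eq:increment}
\end{align}
\end{definition}

If $(f,M)$ realizes $\calG$, then subtracting two copies of \eqref{eq:loop} gives \eqref{eq:increment}. In what follows, $M$ may be any incremental realization. It need not come from Theorem~\ref{thm:main}.

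Each of the three operators in \eqref{eq:increment} obeys a quadratic constraint. Let $\Omega_N=\{0,\ldots,N\}^2$. For $P_k\succeq0$, the delays satisfy
\begin{align}
\sum_{i\in\Omega_N}\tilde x_k(i)^\top P_k\tilde x_k(i)\leq\sum_{i\in\Omega_N}\tilde x_k^+(i)^\top P_k\tilde x_k^+(i),
\label{eq:qcdelay}
\end{align}
because the left sum is the right sum without its terms with $i_k=N$. This inequality takes the place of the telescoping storage functions in \cite[Theorem~2]{gramlich}.

For the activation function, call a quadratic form $s^w$ \emph{admissible} if $s^w(z,\sigma(z'+z)-\sigma(z'))\leq0$ for all vectors $z,z'$. From now on, we assume as in \cite{gramlich} that all difference quotients of $\sigma$ lie in $[0,1]$. Then $w=\sigma(z'+z)-\sigma(z')$ has entries $w_j=\theta_jz_j$ with $\theta_j\in[0,1]$. Hence, for every diagonal $\Lambda\succeq0$, the forms
\begin{align}
s^w(z,w)=2w^\top\Lambda(w-z)\qquad\text{and}\qquad s^w(z,w)=2z^\top\Lambda(w-z)
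\label{eq:qcsigma}
\end{align}
are admissible. The first is the standard choice \cite{fazlyab}.

For a symmetric matrix $Q$ and $\gamma\geq0$, the certificate of \cite{gramlich} is the inequality
\begin{align}
\sum_{k=1}^2\Bigl(x_k^\top P_kx_k-(x_k^+)^\top P_kx_k^+\Bigr)+s^w(z,w)+\gamma^2\|u\|^2+y^\top Qy\geq0
\label{eq:lmi1}
\end{align}
for all vectors $x_1,x_2,w,u$, where $\col(x_1^+,x_2^+,z,y)=M\col(x_1,x_2,w,u)$. With $s^w$ from \eqref{eq:qcsigma}, this is an LMI in $P_1,P_2,\Lambda,Q,\gamma^2$, written as a quadratic form.

\begin{lemma}[Incremental dissipativity]\label{lem:sum}
Let $M$ be an incremental realization of $\calG$, and let \eqref{eq:lmi1} hold with $P_1,P_2\succeq0$ and an admissible $s^w$. Then, for all inputs $u,u'$ and all $N\in\bbN$,
\begin{align*}
-\sum_{i\in\Omega_N}\tilde y(i)^\top Q\tilde y(i)\leq\gamma^2\sum_{i\in\Omega_N}\|\tilde u(i)\|^2.
\end{align*}
\end{lemma}

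\begin{proof}
Insert the signals \eqref{eq:increment} into \eqref{eq:lmi1} and sum over $\Omega_N$. The terms with $P_k$ have a non-positive sum by \eqref{eq:qcdelay}, and the terms with $s^w$ are non-positive by admissibility. Dropping them gives the claim.
\end{proof}

For $\calG=\CNN$ and $Q=-I$, the limit $N\to\infty$ gives $\|\CNN(u)-\CNN(u')\|_{\ell_2}\leq\gamma\|u-u'\|_{\ell_2}$. This solves the first half of Problem~\ref{prob:2}.

\section{Networks that end in fully connected layers}
\label{sec:4}

For image classification, the convolutional layers are followed by affine layers $\calL_k(v)=\beta_k+W_kv$, $k=1,\ldots,m$. The resulting hybrid Neural Network is
\begin{align}
\HNN=\calL_m\circ\sigma\circ\cdots\circ\sigma\circ\calL_1\circ\calF\circ\calG\circ\calE,
\qquad \calG=\sigma\circ\CNN.
\label{eq:hnn}
\end{align}
Here, $\calE$ extends a finite image by zeros to a signal, so it is a linear isometry from a Euclidean space into $\ell_2$. The flattening operator $\calF$ stacks the values of a signal on $\{1,\ldots,d\}^2$. For the fully connected layers, \cite{gramlich} uses an LMI from \cite{paulitraining}, namely
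\begin{align}
\begin{pmatrix}
R & -W_1^\top\Lambda_1 & & &\\
-\Lambda_1W_1 & 2\Lambda_1 & \ddots & &\\
& \ddots & \ddots & -W_{m-1}^\top\Lambda_{m-1} &\\
& & -\Lambda_{m-1}W_{m-1} & 2\Lambda_{m-1} & -W_m^\top\\
& & & -W_m & I
\end{pmatrix}\succeq0,
\qquad R=\diag(-Q,\ldots,-Q).
\label{eq:lmi2}
\end{align}

\begin{theorem}[Lipschitz bound for hybrid networks, {\cite[Theorem~6]{gramlich}}]\label{thm:hybrid}
Let the difference quotients of $\sigma$ lie in $[0,1]$, and let $M$ be an incremental realization of the convolutional part $\calG$ of \eqref{eq:hnn}. Suppose that \eqref{eq:lmi1} and \eqref{eq:lmi2} hold with $\gamma\geq0$, a symmetric $Q$, matrices $P_1,P_2\succeq0$, an admissible $s^w$ and diagonal matrices $\Lambda_1,\ldots,\Lambda_{m-1}\succeq0$. Then $\HNN$ is Lipschitz continuous with constant at most $\gamma$.
\end{theorem}

\begin{proof}
Fix two images, and let $\tilde u$ and $\tilde y$ be the resulting differences at the input and output of $\calG$. Set $v_0=\calF\tilde y$. For $0<k<m$, let $v_k$ be the difference after $\sigma\circ\calL_k$. Then $v_m=W_mv_{m-1}$ is the difference of the two outputs of $\HNN$. Evaluating the quadratic form of \eqref{eq:lmi2} at $\col(v_0,\ldots,v_m)$ gives
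\begin{align*}
0\leq v_0^\top Rv_0+\sum_{k=1}^{m-1}2v_k^\top\Lambda_k(v_k-W_kv_{k-1})-\|v_m\|^2.
\end{align*}
The terms of the sum are non-positive, because the first form in \eqref{eq:qcsigma} is admissible. Moreover, $-Q\succeq0$, since $-Q$ is a diagonal block of \eqref{eq:lmi2}. With Lemma~\ref{lem:sum}, we obtain
\begin{align*}
\|v_m\|^2\leq v_0^\top Rv_0=-\sum_{i\in\{1,\ldots,d\}^2}\tilde y(i)^\top Q\tilde y(i)
\leq-\sum_{i\in\Omega_d}\tilde y(i)^\top Q\tilde y(i)\leq\gamma^2\|\tilde u\|_{\ell_2}^2.
\end{align*}
Since $\calE$ is an isometry, $\|\tilde u\|_{\ell_2}$ is the distance between the two images.
\end{proof}

This completes the solution of Problem~\ref{prob:2}.

\begin{remark}[Comparison with the original statement]\label{rem:reading}
Four details matter when Theorem~\ref{thm:hybrid} is compared with \cite[Theorem~6]{gramlich}.
\begin{enumerate}
\item Inequality \eqref{eq:lmi1} is the robust dissipation inequality that the LMI of \cite[Theorem~5]{gramlich} encodes. In the printed LMI, the block rows for $(z,w)$ and $(y,u)$ are interchanged, and $\mathcal{A}_{12}$ appears in place of $\mathcal{A}_{21}$.
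\item The multiplier derived in \cite[Section~III]{gramlich} is the first form in \eqref{eq:qcsigma}, and the one printed in \cite[Theorem~6]{gramlich} is the second. Theorem~\ref{thm:hybrid} covers both.
\item The last block of \eqref{eq:lmi2} is printed there as $L^2I$ and used with $L=1$. For general $L>0$, evaluating at $\col(v_0,\ldots,v_{m-1},v_m/L^2)$ in our proof gives the bound $L\gamma$.
\item We count the activation in front of $\calF$ as part of $\calG$. If $Q$ is diagonal, $M$ may instead be an incremental realization of $\CNN$. Indeed, $\sigma$ enlarges no entry of a difference in absolute value, and so cannot increase $-\tilde y(i)^\top Q\tilde y(i)$. For general $Q$, this activation has to be included, as Example~\ref{ex:last} shows.
\end{enumerate}
\end{remark}

\section{Examples}
\label{sec:5}

We illustrate the results on two networks that can be checked by hand. In both, $\sigma(t)=\max\{t,0\}$, and $s^w$ is the first form in \eqref{eq:qcsigma} with $\Lambda=I$.

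\begin{example}[A $2\times2$ kernel]
The scalar kernel with four entries equal to one gives $y=\sigma\bigl((I+S_1)(I+S_2)u\bigr)$. Applying $S_2$, $S_1$ and $\sigma$ in this order, we read off the realization
\begin{align*}
x_2^+=u,\qquad x_1^+=u+x_2,\qquad z=u+x_2+x_1,\qquad y=w.
\end{align*}
For $P_1=2$, $P_2=8$, $Q=-1$ and $\gamma=4$, the left side of \eqref{eq:lmi1} equals
\begin{align*}
(w-z)^2+(x_1-x_1^+)^2+4(x_2-x_2^+)^2,
\end{align*}
so the Lipschitz constant is at most $4$. This bound is exact. The zero input has zero output, and the indicator function of an $n\times n$ square has norm $n$ and an output equal to $4$ on $(n-1)^2$ pixels.
\end{example}

\begin{example}[The activation in front of the flattening operator]\label{ex:last}
Take images with one pixel, $d=l=m=1$, $r=0$, zero biases, $K_1(0,0)=(1,-1)^\top$ and $W_1=(1,1)$. Then $\HNN(u)=|u|$, and \eqref{eq:lmi2} holds with $Q=-W_1^\top W_1$. For the realization $z=(u,-u)^\top$, $y=w$ of $\calG$, the left side of \eqref{eq:lmi1} is
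\begin{align*}
(\gamma^2-1)u^2+(u-w_1+w_2)^2,
\end{align*}
and Theorem~\ref{thm:hybrid} gives the exact constant $\gamma=1$. For the realization $y=(u,-u)^\top$ of $\CNN$ alone, the left side is $\gamma^2u^2$. Both LMIs would then hold with $\gamma=0$, which is not a Lipschitz bound.
\end{example}

\section{Conclusion}

A 2-D Lur'e system is an affine map in feedback with the three operators $S_1$, $S_2$ and $\sigma$. A CNN is evaluated with affine maps and the same three operators, so its state space representation follows by sorting its equations. Since each operator also satisfies a quadratic constraint, the Lipschitz bounds of \cite{gramlich} follow by summing the certificate over a finite square of pixels.

\end{document}
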